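\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\E}{\mathrm E}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathcal R}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\Hs}{\mathscr H}
\newcommand{\simplex}{\mathcal S^{d-1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Summation of the strong noise expansion]{On exact summation of the strong noise expansion in filtering of Markov chains}
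\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The steady state filtering error of a finite Markov chain in Gaussian noise is expanded to all orders in the signal-to-noise ratio. The series diverges for almost every model. Under a mixing condition we prove that it is Borel summable, and that a universal summation formula recovers from it the exact error at every noise level. The same holds for the information rate, including that of finite alphabet intersymbol interference channels, and for the moments of the invariant measure of the filter. Both discrete and continuous time are covered.
\end{abstract}
\maketitle

\section{Introduction}

Let $X=(X_n)_{n\ge0}$ be a Markov chain on $\{a_1,\dots,a_d\}\subset\Real$, $d\ge2$, with transition matrix $\Lambda=(\lambda_{ij})$. We assume that it is ergodic, i.e.\ that some power of $\Lambda$ has positive entries, and denote its invariant distribution by $\mu$. The chain is observed through
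\[
Y_n=h(X_n)+\sigma\xi_n,\qquad n\ge1,
\]
where the $\xi_n$ are i.i.d.\ standard Gaussian variables, independent of $X$. Put
\[
\gamma=\sigma^{-2},\qquad h_i=h(a_i),\qquad H=\diag(h_1,\dots,h_d).
\]
A star denotes transposition (without conjugation), $|x|$ is the $\ell_1$-norm, $\one$ is the vector of ones, and $\eta(f)=\sum_i\eta_if(a_i)$.

The conditional law $\pi_n$ of $X_n$ given $Y_1,\dots,Y_n$ is computed by the recursion
\begin{equation}\label{filt}
\pi_n=\frac{e^{\gamma Y_nH-\gamma H^2/2}\Lambda^*\pi_{n-1}}{\big|e^{\gamma Y_nH-\gamma H^2/2}\Lambda^*\pi_{n-1}\big|}.
\end{equation}
It is a Feller Markov process on the simplex $\simplex$ and has a unique invariant measure $\M_\gamma$, see \cite{Ch2}. We write $\M_\gamma(F)=\int F\,d\M_\gamma$ and $\M_0=\delta_\mu$. The steady state minimal mean square error, the minimal error probability and the information rate $\lim_n n^{-1}I(X_1^n;Y_1^n)$ are
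\begin{equation}\label{indices}
\begin{gathered}
\mathcal E^\sigma=\M_\gamma\big(\eta(a^2)-\eta(a)^2\big),\qquad
\mathcal P^\sigma=1-\M_\gamma\big(\max_i\eta_i\big),\\
\mathcal I^\sigma=\M_\gamma\big(\Ent(\Lambda^*\eta)-\Ent(\eta)\big),
\end{gathered}
\end{equation}
where $\Ent(\eta)=-\sum_i\eta_i\log\eta_i$. The last formula is the chain rule for mutual information.

The evaluation of such integrals is a problem going back to Blackwell \cite{Bl}. For two states in continuous time the invariant measure has an explicit density, found by Wonham \cite{W}. In general it is known only as the solution of a stationarity equation, and one resorts to simulation \cite{AL} or to asymptotics. The leading terms for slowly switching signals were obtained by Khasminskii and Zeitouni \cite{KZ} and Golubev \cite{Gol}. For strong noise Chigansky \cite{Ch} proved that
\begin{equation}\label{first}
\mathcal E^\sigma=\mathcal E^\infty-\sigma^{-2}a^*Pa+o(\sigma^{-2}),\qquad\sigma\to\infty,
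\end{equation}
where $P$ solves an algebraic Lyapunov equation. Pfister \cite{Pf} found the first two nontrivial terms of the entropy rate in high noise.

One may hope to obtain exact values by continuing \eqref{first} to all orders. For finite output alphabets such series are available \cite{Zuk}, and the entropy rate is analytic under positivity assumptions \cite{HM1}. For continuous outputs, analyticity in the model parameters is proved in \cite{HM2,TD} under various mixing conditions. With Gaussian noise, however, analyticity breaks down at the very point $\sigma=\infty$ where the coefficients can be computed. Zhang \cite{Zh} recently showed that the expansion of the mean square error of a single sub-Gaussian random variable diverges unless that variable is Gaussian. Divergence is also typical for the related weak disorder expansions of Lyapunov exponents \cite{CLTT}. A divergent expansion need not determine its function, since terms like $e^{-\sigma^2}$ are invisible to it.

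In this paper we show that for mixing chains nothing is invisible. The series which starts with \eqref{first} has explicit coefficients $c_n$, rational in the model parameters, and
\begin{equation}\label{intro}
\mathcal E^\sigma=\lim_{\delta\downarrow0}\ \sigma^2\int_0^\infty t^{-\delta t}e^{-\sigma^2t}\,\B(t)\,dt
\quad\text{for every }\sigma>0,
\end{equation}
where $\B$ is the analytic continuation of $\sum_nc_nt^n/n!$. The same formula holds for $\mathcal I^\sigma$ and for all moments of $\M_\gamma$. Thus the strong noise asymptotics determines the steady state of the filter at all noise levels.

Borel summability is known for small time expansions of some diffusions \cite{AS}. Here the time horizon is infinite, there is no explicit density, and no self-adjoint structure is available. We continue the transition operator of the filter to complex $\gamma$, with bounds that remain uniform as $\gamma$ approaches zero tangentially to the imaginary axis. The general scheme of deducing summability from resolvent bounds is that of \cite{GGS}. Contraction of cones by filters is due to Atar and Zeitouni \cite{AZ}, and the use of complex cones follows Rugh \cite{Rugh}; see also \cite{HM2}. The results are stated in Section \ref{sec2} and proved in Sections \ref{sec3} and \ref{sec4}.

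\section{Main results}\label{sec2}

\subsection{Discrete time}
Let $v(\eta)=(\diag(\eta)-\eta\eta^*)h$. For polynomials $F$ on the hyperplane $\{\one^*\eta=1\}$ define
\begin{gather*}
\D F(\eta)=\tfrac12\nabla^2F(\eta)[v(\eta),v(\eta)],\qquad SF(\eta)=F(\Lambda^*\eta),\\
\R F=\sum_{m\ge0}\big(S^mF-F(\mu)\big).
\end{gather*}
These are again polynomials, and $\R F$ is found from the finite linear system $(I-S)\R F=F-F(\mu)$, $\R F(\mu)=0$. Put
\begin{equation}\label{coef}
c_0(F)=F(\mu),\qquad c_n(F)=\sum_{k=1}^n\frac1{k!}\,c_{n-k}\big(S\D^k\R F\big).
\end{equation}
The order of vanishing at $\mu$ is not lowered by $S$ or $\R$, and is lowered by at most two by $\D$. Hence $c_n(F)$ depends only on the Taylor polynomial of $F$ of degree $2n$ at $\mu$, and this defines $c_n(F)$ for any $F$ which is smooth near $\mu$. For $F=\eta(a^2)-\eta(a)^2$ one gets
\[
c_1(F)=-\sum_{m\ge0}\big(a^*\Lambda^{*m}v(\mu)\big)^2=-a^*Pa,
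\]
as in \eqref{first}.

\begin{thm}\label{thm1}
Let $X$ be ergodic. If $F$ is bounded, measurable and smooth near $\mu$, then for every $N\ge1$
\[
\M_\gamma(F)=\sum_{n<N}c_n(F)\gamma^n+O(\gamma^N),\qquad\gamma\to0.
\]
If $F$ is a polynomial, there is a constant $C$ such that $|c_n(F)|\le C^{n+1}n!$ and the remainder is at most $C^{N+1}N!\,\gamma^N$, for all $n$, $N$ and $\gamma>0$.
\end{thm}

To state the main theorem, define for $0<\theta\le\pi/2$
\begin{gather*}
K_\theta=\big\{p\in(\Cx\setminus\{0\})^d:\ |\arg(p_i/p_j)|<\theta\text{ for all }i,j\big\},\\
\T_\theta=\{p\in K_\theta:\ \one^*p=1\}.
\end{gather*}
The set $\T_\theta$ is a bounded complex neighbourhood of the interior of $\simplex$. Call a continuous function on $\simplex$ \emph{admissible} if its restriction to the interior extends to a bounded holomorphic function on some $\T_\theta$. Polynomials are admissible. So are $\Ent(\eta)$ and $\Ent(\Lambda^*\eta)$, because $|\arg\eta_i|<\theta$ on $\T_\theta$ and $\Lambda^*\T_\theta\subset\T_\theta$.

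We use the following mixing condition, which does not involve $\sigma$.
\begin{itemize}
\item[\textbf{(m)}] There are $q\ge1$ and $\eps>0$ such that, for all $u\in\Real^q$, the matrix $M=e^{u_qH}\Lambda^*\cdots e^{u_1H}\Lambda^*$ has positive entries and
\begin{equation}\label{cross}
M_{ik}M_{jl}\ge\eps M_{il}M_{jk}\quad\text{for all }i,j,k,l.
\end{equation}
\end{itemize}
If all $\lambda_{ij}$ are positive, it holds with $q=1$ for every $h$.

\begin{thm}\label{thm2}
Assume \textup{\textbf{(m)}} and let $F$ be admissible.
\begin{enumerate}
\item The series $\B_F(t)=\sum_nc_n(F)t^n/n!$ converges near zero. For some $r,R,C>0$ it continues analytically to $\{t:\operatorname{dist}(t,\Real_+)<r\}$, satisfies $|\B_F(t)|\le Ce^{R|t|}$ there, and
\begin{equation}\label{borel}
\M_\gamma(F)=\sigma^2\int_0^\infty e^{-\sigma^2t}\B_F(t)\,dt,\qquad\sigma^2>R.
\end{equation}
\item For all sufficiently large $\omega$ and all $\sigma^2>\omega$, the following series converges absolutely and
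\begin{equation}\label{fact}
\M_\gamma(F)=\sum_{n\ge0}\frac{\sum_{k\le n}\genfrac{[}{]}{0pt}{}{n}{k}\,\omega^{n-k}c_k(F)}{(\sigma^2+\omega)(\sigma^2+2\omega)\cdots(\sigma^2+n\omega)},
\end{equation}
where $\genfrac{[}{]}{0pt}{}{n}{k}$ are the unsigned Stirling numbers of the first kind.
\item $\M_\gamma(F)$ is real analytic in $\sigma\in(0,\infty)$, and for \emph{every} $\sigma>0$
\begin{equation}\label{all}
\M_\gamma(F)=\lim_{\delta\downarrow0}\ \sigma^2\int_0^\infty t^{-\delta t}e^{-\sigma^2t}\B_F(t)\,dt.
\end{equation}
\end{enumerate}
In particular these statements hold for $\mathcal E^\sigma$ and $\mathcal I^\sigma$.
\end{thm}

\begin{rem}
The analytic continuation in \eqref{all} is explicit as well. By Lindel\"of's summation theorem \cite[Theorem 32]{Ha},
\[
\B_F(t)=\lim_{\delta\downarrow0}\sum_{n\ge0}n^{-\delta n}c_n(F)\frac{t^n}{n!},\qquad t\ge0.
\]
So the model enters \eqref{all} only through the numbers \eqref{coef}. The error probability is obtained by one more limit. Indeed, $(\sum_i\eta_i^k)^{1/k}$ is admissible (take $\theta<\pi/2k$) and converges uniformly on $\simplex$ to $\max_i\eta_i$ as $k\to\infty$.
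\end{rem}

\begin{example}[Intersymbol interference]
Let $(s_n)$ be i.i.d.\ on a finite real alphabet, or a Markov chain on it with positive transition probabilities, and let
\[
Y_n=\sum_{k=0}^Lg_ks_{n-k}+\sigma\xi_n.
\]
The signal $X_n=(s_n,\dots,s_{n-L})$ has a sparse transition matrix, but \textbf{(m)} holds with $q=L+1$. There is exactly one path from a given $X_0$ to a given $X_q$, and it has positive probability. Along it $\sum_nu_nh(X_n)$ is linear in the symbols, so it is the sum of a function of $X_0$ and a function of $X_q$. These cancel in \eqref{cross}. Hence \eqref{all} gives the information rate of every such channel at every signal-to-noise ratio.
\end{example}

The next theorem shows that a summation method is needed, and that the factor $n!$ in Theorem \ref{thm1} is sharp.

\begin{thm}\label{thm3}
Fix $d\ge2$. For Lebesgue almost every triple $(\Lambda,h,a)$, the coefficients $c_n$ of $\mathcal E^\sigma$ satisfy
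\[
\limsup_{n\to\infty}\big(|c_n|/n!\big)^{1/n}>0 .
\]
In particular $\sum_nc_n\gamma^n$ diverges for all $\gamma\ne0$.
\end{thm}

\subsection{Continuous time}
Now let $X$ be an irreducible chain with intensity matrix $\Lambda$ and invariant distribution $\mu$, and let $dY_t=h(X_t)\,dt+\sigma\,dB_t$, with a Brownian motion $B$ independent of $X$. The conditional law solves the Wonham equation
\[
d\pi_t=\Lambda^*\pi_t\,dt+\sqrt\gamma\,v(\pi_t)\,d\bar B_t,
\]
where $\bar B$ is the innovation Brownian motion. Its invariant measure is again unique \cite{Ch2} and is denoted by $\M_\gamma$. The errors are given by \eqref{indices}, and by Duncan's formula \cite{Du} the information rate is $\mathcal I^\sigma=\frac\gamma2\M_\gamma\big(\eta(h^2)-\eta(h)^2\big)$. The coefficients are simpler than before:
\begin{equation}\label{coefct}
c_n(F)=\big((\D\R)^nF\big)(\mu),\qquad
\R F(\eta)=\int_0^\infty\big(F(e^{t\Lambda^*}\eta)-F(\mu)\big)\,dt.
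\end{equation}

\begin{thm}\label{thm4}
With the coefficients \eqref{coefct}, Theorems \ref{thm1} and \ref{thm3} hold in continuous time. If $\lambda_{ij}>0$ for all $i\ne j$, then all conclusions of Theorem \ref{thm2} hold for every $h$ and every admissible $F$.
\end{thm}

\begin{example}
For the telegraph signal with values $\pm1$, intensity $1/2$ and $h(x)=x$, formula \eqref{coefct} gives
\[
\mathcal E^\sigma\sim1-\tfrac12\gamma+\tfrac12\gamma^2-\tfrac78\gamma^3+\tfrac{19}8\gamma^4-\cdots .
\]
The sum of this divergent series is Wonham's expression
\[
\int_0^\infty\frac{e^{-\sigma^2s}}{\sqrt{s(1+s)}}\,ds\Big/\int_0^\infty\sqrt{\frac{1+s}{s}}\,e^{-\sigma^2s}\,ds .
\]
Theorem \ref{thm4} provides a substitute for this formula for any number of states.
\end{example}

\begin{rem}
We do not know whether Theorems \ref{thm2} and \ref{thm4} remain true for all ergodic chains. The general case can nevertheless be computed from them. Replace $\Lambda$ by $(1-\eps)\Lambda+\eps\one\mu^*$ in discrete time, or by $\Lambda+\eps(\one\mu^*-I)$ in continuous time. Then \eqref{all} applies. As $\eps\to0$, the transition operators of the filters converge uniformly on each continuous function. Every weak limit point of their invariant measures is therefore invariant for the original filter, and equals $\M_\gamma$. Thus for any ergodic chain $\M_\gamma(F)$ is the limit of the sums \eqref{all} as $\eps\to0$.
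\end{rem}

\section{Proofs in discrete time}\label{sec3}

A function $G$ on a subset of the hyperplane $\{\one^*\eta=1\}$ is always identified with its homogeneous extension $G(p)=(\one^*p)\,G(p/\one^*p)$. Since $\nabla^2G(p)p=0$, in these terms
\begin{equation}\label{Dhom}
\D G(p)=\tfrac12\nabla^2G(p)[Hp,Hp]=\big(\tfrac12\partial_u^2+\partial_s\big)G\big(e^{uH-sH^2/2}p\big)\Big|_{u=s=0}.
\end{equation}
For $\re\gamma>0$ put $\phi_\gamma(u)=(2\pi\gamma)^{-1/2}e^{-u^2/2\gamma}$ and
\[
Q_\gamma G(p)=\int_\Real\phi_\gamma(u)\,G\big(e^{uH-\gamma H^2/2}p\big)\,du,\qquad Q_0=I.
\]
Given $\pi_{n-1}$, the variable $u=\gamma Y_n$ has density $\phi_\gamma(u)\,\one^*e^{uH-\gamma H^2/2}\Lambda^*\pi_{n-1}$. So the transition operator of \eqref{filt} is $SQ_\gamma$. We write $b=\max_i|h_i|$. The letter $C$ denotes constants which may change from line to line, but do not depend on the order of an expansion or of a derivative.

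\subsection{Proof of Theorem \ref{thm1}}
By ergodicity there are $\kappa<1$ and a norm on $\{x\in\Cx^d:\one^*x=0\}$ such that $\|\Lambda^*x\|\le\kappa\|x\|$. Scale it so that $\|\eta-\mu\|\le\kappa$ on $\simplex$, and put
\[
[G]_r=\sup_{\|x\|\le r}|G(\mu+x)|.
\]
Cauchy's estimate gives $[\D G]_r\le C(r'-r)^{-2}[G]_{r'}$ for $r<r'\le1$. Applying it $k$ times with equal steps, we get $[\D^kG]_\kappa\le C^k(k!)^2[G]_1$. Moreover $[SG]_1\le[G]_\kappa$, and $[\R G]_1\le C[G]_1$ by the Schwarz lemma. Hence $J_k=S\D^k\R/k!$ satisfies
\begin{equation}\label{Jk}
[J_kF]_1\le C^kk!\,[F]_1 .
\end{equation}

Let $F$ be a polynomial and $G=\R F$. By invariance,
\[
\M_\gamma(F)-F(\mu)=\M_\gamma(G-SG)=\M_\gamma\big(S(Q_\gamma-I)G\big).
\]
The operators $Q_s$, $s\ge0$, are Markov operators on $\simplex$, and $\partial_sQ_s=Q_s\D$ by \eqref{Dhom} and the heat equation for $\phi_s$. Taylor's formula in $s$ therefore gives
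\[
\Big|\M_\gamma(F)-F(\mu)-\sum_{k=1}^{N-1}\gamma^k\M_\gamma(J_kF)\Big|
\le\frac{\gamma^N}{N!}[\D^NG]_\kappa\le C^NN!\,\gamma^N[F]_1 .
\]
Let $r_N$ be the supremum of $\gamma^{-N}|\M_\gamma(F)-\sum_{n<N}c_n(F)\gamma^n|$ over $\gamma>0$ and polynomials with $[F]_1\le1$. Then $r_0\le1$, and by \eqref{coef} and \eqref{Jk}
\[
r_N\le C^NN!+\sum_{k=1}^{N-1}C^kk!\,r_{N-k}.
\]
As $k!(N-k)!\le N!$, induction gives $r_N\le(2C)^NN!$. In the same way \eqref{coef} and \eqref{Jk} give $|c_n(F)|\le(2C)^nn!\,[F]_1$.

A bounded function which is smooth near $\mu$ differs on $\simplex$ from its Taylor polynomial of degree $2N-1$ by at most a multiple of $G_N=(\sum_i(\eta_i-\mu_i)^2)^N$. Since $c_n(G_N)=0$ for $n<N$, we have $\M_\gamma(G_N)=O(\gamma^N)$. This proves the first assertion. \qed

\subsection{Proof of Theorem \ref{thm2}}
The entries of a vector $p\in K_\theta$ lie in a sector of opening less than $\theta\le\pi/2$. A nontrivial combination of them with coefficients $\alpha_i\ge0$ lies in the same sector, and
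\begin{equation}\label{sector}
\Big|\sum_i\alpha_ip_i\Big|\ge2^{-1/2}\sum_i\alpha_i|p_i| .
\end{equation}
So nonnegative matrices without zero rows map $K_\theta$ into itself, and $|\eta|\le\sqrt2$ on $\T_\theta$. Let $H^\infty=H^\infty(\T_\theta)$ be the space of bounded holomorphic functions with the supremum norm. We begin with two lemmas and a summability criterion, which will also serve in continuous time.

\begin{lem}\label{cone}
Let $M$ have positive entries. If \eqref{cross} holds, then $MK_\theta\subset K_{\theta-\frac\eps2\sin\theta}$. Conversely, if $MK_\theta\subset K_{\theta'}$ with $\theta'<\theta$, then \eqref{cross} holds with $\eps=\eps(\theta,\theta')>0$.
\end{lem}

\begin{proof}
Let $p\in K_\theta$. After a rotation, $\varphi_i=\arg p_i\in(0,\theta)$. The probability vectors $w^j_i=M_{ji}|p_i|/\sum_lM_{jl}|p_l|$ satisfy $w^j\ge\eps w^1$, and $(Mp)_j$ is a positive multiple of $\zeta_j=\sum_iw_i^je^{\ii\varphi_i}$. Since $\sin\varphi_i+\sin(\theta-\varphi_i)\ge\sin\theta$, we may assume by symmetry that $\sum_iw^1_i\sin\varphi_i\ge\frac12\sin\theta$. Then $\im\zeta_j\ge\frac\eps2\sin\theta$ and $|\zeta_j|\le1$. So $\arg\zeta_j\in[\frac\eps2\sin\theta,\theta)$ for all $j$.

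For the converse let $\rho^2=M_{ik}M_{jl}/(M_{il}M_{jk})$, $k\ne l$. Consider the vector $p$ in the closure of $K_\theta$ with $p_k=\rho M_{il}/M_{ik}$, $p_l=e^{\ii\theta}$ and the other entries zero. The angle between $(Mp)_j$ and $(Mp)_i$ is $\arg(1+\rho e^{\ii\theta})-\arg(\rho+e^{\ii\theta})$. It is at most $\theta'$, and it tends to $\theta$ as $\rho\to\infty$. So $\rho$ is bounded.
\end{proof}

\begin{lem}\label{gap}
Let $M$ be a random matrix with positive entries which satisfies \eqref{cross} with a deterministic $\eps$, and let $(\E M)^*$ be stochastic. Put $\Pi F(p)=\E F(Mp)$, and let $\M$ be an invariant probability measure of $\Pi$ on $\simplex$. Then $\Pi^m$ converges in the operator norm of $H^\infty$ to the map $F\mapsto\M(F)\,1$.
\end{lem}

\begin{proof}
Let $\|F\|\le1$ and let $N$ be the product of $m$ independent copies of $M$, so that $\Pi^mF(\eta)=\E F(N\eta)$. Since $|F(p)|\le|p|$ and $\E|N\eta|\le|\eta|$, we have $\|\Pi^m\|\le\sqrt2$.

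By Birkhoff's theorem \cite[Ch.~3]{Se}, each factor contracts Hilbert's projective metric by $(1-\sqrt\eps)/(1+\sqrt\eps)$. So the cross ratios of $N$ are $1+O(\kappa^m)$ for some $\kappa<1$, uniformly in the outcome. With $r_j=N_{j1}$ and $s_i=N_{1i}/N_{11}$ this gives $N_{ji}=r_js_i(1+O(\kappa^m))$. By \eqref{sector},
\[
(N\eta)_j=(s^*\eta)\,r_j\,(1+O(\kappa^m)),\qquad\eta\in\T_\theta .
\]
The polydisc $\{|p_j/r_j-1|<\theta/4\text{ for all }j\}$ lies in $K_\theta$, and $|F|\le2|r|$ on it. By homogeneity and Cauchy's estimate, for large $m$,
\[
F(N\eta)=(s^*\eta)F(r)+O(\kappa^m)|r||s| .
\]
Also $\E|r||s|\le C\,\E\sum_{i,j}N_{ji}=Cd$. Hence $\Pi^mF$ is within $O(\kappa^m)$ of a linear function $\ell$ with bounded coefficients.

Now $\Pi^n\ell(\eta)=\ell((\E M)^n\eta)$ converges to a constant, uniformly in such $\ell$ and in $\eta\in\T_\theta$. So $\Pi^nF$ is uniformly close to a constant for large $n$. The measure $\M$ is carried by the interior of $\simplex$, as $M$ is positive. Integrating against it, we may take this constant to be $\M(F)$.
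\end{proof}

Let $\Delta_R=\{\gamma:\re(1/\gamma)>R\}$, the open disc with diameter $(0,1/R)$. We use the Nevanlinna--Sokal theorem \cite{So} in the following form. Suppose that $f$ is holomorphic in $\Delta_R$ and
\begin{equation}\label{sokal}
\Big|f(\gamma)-\sum_{n<N}c_n\gamma^n\Big|\le C^{N+1}N!\,|\gamma|^N,\qquad\gamma\in\Delta_R,\ N\ge0.
\end{equation}
Then $\B(t)=\sum_nc_nt^n/n!$ converges near zero and continues analytically to some $\{\operatorname{dist}(t,\Real_+)<r\}$. After enlarging $R$ if necessary, $|\B(t)|\le Ce^{R|t|}$ there, and $f(1/z)=z\int_0^\infty e^{-zt}\B(t)\,dt$ for $\re z>R$.

\begin{prop}\label{crit}
Let $\mathscr X\supset H^\infty$ be a Banach space of functions on $\T_\theta$, and let $\Pi_\gamma$, $\gamma\ge0$, be bounded operators on it with the following properties.
\begin{enumerate}
\item[(a)] For each $\gamma\ge0$, $\Pi_\gamma^m$ converges in norm to $P_\gamma:F\mapsto\M_\gamma(F)\,1$.
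\item[(b)] The map $\gamma\mapsto\Pi_\gamma$ is norm continuous at $0$, and extends holomorphically to an open set containing $(0,\infty)$ and some $\Delta_R$.
\item[(c)] $\|\partial_\gamma^N\Pi_\gamma\|\le C^{N+1}(N!)^2$ on $\Delta_R$ for all $N\ge0$.
\end{enumerate}
Then statements \textup{(1)--(3)} of Theorem \ref{thm2} hold for every admissible $F\in H^\infty$.
\end{prop}

\begin{proof}
\emph{Continuation.} Put $L_\gamma=I-\Pi_\gamma+P_0$, and let first $\gamma\ge0$. By (a), $(\Pi_\gamma-P_\gamma)^m=\Pi_\gamma^m-P_\gamma\to0$, so $I-\Pi_\gamma+P_\gamma$ is invertible. As $L_\gamma$ differs from it by a finite rank operator, $L_\gamma$ is Fredholm of index zero. We have $\M_\gamma L_\gamma=\M_0$. Hence $L_\gamma G=0$ implies $\M_0(G)=0$ and then $\Pi_\gamma G=G$. By (a) such a $G$ is constant, so $G=0$. Thus $L_\gamma$ is invertible and
\[
\M_\gamma(F)=f(\gamma):=\M_0(L_\gamma^{-1}F).
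\]
By (b), $f$ is holomorphic near $(0,\infty)$.

By (b) and (c), $\|L_\gamma-L_0\|\le C|\gamma|$ on $\Delta_R$. Enlarging $R$, we may assume that $L_\gamma^{-1}$ exists and is bounded on $\Delta_R$. Put $x_N=(N!)^{-2}\sup_{\Delta_R}\|\partial_\gamma^NL_\gamma^{-1}\|$. Differentiating $L_\gamma L_\gamma^{-1}=I$ gives
\[
x_N\le x_0\sum_{k=1}^N\binom Nk^{-1}C^{k+1}x_{N-k},
\]
so $x_N\le C_1^{N+1}$ for some $C_1$. In particular all derivatives of $f$ have limits at $0$. Taylor's formula along the segment $(0,\gamma]\subset\Delta_R$ yields \eqref{sokal}, and $c_n=c_n(F)$ by the asymptotic expansion in Theorem \ref{thm1} (or its continuous time version). This proves (1).

\emph{The factorial series.} Let $\omega>\max(R,2/r)$. The map $t=-\omega^{-1}\log(1-s)$ sends the unit disc into $\{\operatorname{dist}(t,\Real_+)<r\}$, and there $|\B_F(t)|\le C|1-s|^{-R/\omega}$. This bound is uniformly integrable over the circles $|s|=\text{const}<1$. Hence $\B_F(t)=\sum_nb_n(1-e^{-\omega t})^n$ with bounded coefficients
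\[
b_n=\frac1{n!}\sum_{k\le n}\genfrac{[}{]}{0pt}{}{n}{k}\omega^{-k}c_k(F).
\]
For $\sigma^2>\omega$ we can integrate termwise in \eqref{borel}, since $\sum_n(1-e^{-\omega t})^n=e^{\omega t}$. Evaluating the beta integrals gives \eqref{fact}.

\emph{All noise levels.} Formula \eqref{all} is clear for constants, so assume $c_0(F)=0$. Then $\Phi(z)=f(1/z)/z$ is holomorphic near $(0,\infty)$ and in $\{\re z>R\}$. In this half-plane it is $O(|z|^{-2})$ and is the Laplace transform of $\B_F$.

Fix $z_0=\sigma^2>0$ and $R'>\max(R,z_0)$. Choose $\rho>0$ so that $\Phi$ is holomorphic near the rectangle $[z_0-\rho,R']\times[-\rho,\rho]$. Let $\Gamma$ be the upward line $\re z=R'$, with the right side of the rectangle replaced by its other three sides. By Laplace inversion and Cauchy's theorem, $\B_F(t)=\frac1{2\pi\ii}\int_\Gamma e^{zt}\Phi(z)\,dz$ for $t>0$. Therefore
\[
\int_0^\infty t^{-\delta t}e^{-z_0t}\B_F(t)\,dt=\frac1{2\pi\ii}\int_\Gamma\Phi(z)\,k_\delta(z-z_0)\,dz,
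\]
where $k_\delta(w)=\int_0^\infty t^{-\delta t}e^{wt}\,dt$.

We claim that $k_\delta(w)\to-1/w$ boundedly on $\Gamma-z_0$. On the left side of the rectangle $\re w=-\rho$, and this is dominated convergence. Elsewhere $|\im w|\ge\rho$ and $\re w\le R'$. Choose $\alpha<\pi/2$ with $R'\cos\alpha-\rho\sin\alpha\le-\rho/2$, and rotate the ray of integration to $t=se^{\pm\ii\alpha}$, the sign being that of $\im w$. This is allowed because $t^{-\delta t}$ decays faster than exponentially in $|\arg t|\le\alpha$. On the new ray
\[
|e^{wt}|\le e^{-\rho s/2},\qquad
|t^{-\delta t}|=e^{-\delta s(\cos\alpha\log s-\alpha\sin\alpha)}\le e^{\delta+2\delta s},
\]
and the claim follows by dominated convergence.

So the limit of the integral as $\delta\downarrow0$ is $\frac1{2\pi\ii}\int_\Gamma\Phi(z)(z_0-z)^{-1}dz$. Closing the contour to the right, we find that it equals $\Phi(z_0)$. This is \eqref{all}.
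\end{proof}

It remains to verify (a)--(c) for $\mathscr X=H^\infty$ and the $q$-step transition operator $\Pi_\gamma=(SQ_\gamma)^q$. Put
\[
M(u,s)=e^{u_qH-sH^2/2}\Lambda^*\cdots e^{u_1H-sH^2/2}\Lambda^*,\qquad
\psi(u,s)=F\big(M(u,s)\eta\big),
\]
so that
\begin{equation}\label{Pi}
\Pi_\gamma F(\eta)=\int_{\Real^q}\psi(u,\gamma)\prod_{k=1}^q\phi_\gamma(u_k)\,du .
\end{equation}
Each entry of $M(u,s)$ is a sum over paths of the chain. For real $u$ and real $|s|\le\gamma_1$, where $\gamma_1\ge1$ is arbitrary, the parameter $s$ changes the weight of a path by a bounded factor. By \textbf{(m)}, the matrix $M(u,s)$ then satisfies \eqref{cross} with $\eps=\eps(\gamma_1)$. Since $\E M(u,\gamma)=\Lambda^{*q}$ for Gaussian $u$ as in \eqref{Pi}, Lemma \ref{gap} gives (a).

Now let $u$ and $s$ be complex, with
\begin{equation}\label{dom}
|\im u_k|\le2\delta,\qquad|\im s|\le2\delta,\qquad|\re s|\le\gamma_1,
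\end{equation}
and let $M_0=M(\re u,\re s)$. The weight of each path acquires a phase of size $O(\delta)$. By \eqref{sector},
\[
|(M(u,s)p)_j-(M_0p)_j|\le C\delta\,|(M_0p)_j|,\qquad p\in K_\theta .
\]
By Lemma \ref{cone}, $M_0$ reduces the angle $\theta$ by a fixed amount. So for a small $\delta=\delta(\gamma_1)\le1/2$ we have $M(u,s)K_\theta\subset K_\theta$ throughout \eqref{dom}. There $\psi$ is holomorphic in $(u,s,\eta)$, and
\begin{equation}\label{psib}
|\psi(u,s)|\le C\|F\|\,e^{b\sum_k|\re u_k|}.
\end{equation}
Thus \eqref{Pi} defines a locally bounded, pointwise holomorphic, and hence norm holomorphic family of operators on $\{0<\re\gamma<\gamma_1,\ |\im\gamma|<\delta\}$. As $\gamma_1$ is arbitrary, this is the extension required in (b).

To prove (c) take $\gamma_1=1$, and let $\re\gamma>0$, $|\gamma|<\delta$. Since $\partial_\gamma\phi_\gamma=\frac12\phi_\gamma''$, integration by parts gives
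\[
\partial_\gamma^N\Pi_\gamma F(\eta)=\int_{\Real^q}\psi_N(u,\gamma)\prod_k\phi_\gamma(u_k)\,du,\qquad
\psi_N=\Big(\tfrac12\sum_k\partial_{u_k}^2+\partial_s\Big)^N\psi .
\]
By \eqref{psib} and Cauchy's estimates,
\[
|\psi_N(u,\gamma)|\le C^{N+1}(N!)^2\|F\|\,e^{b\sum_k|\re u_k|}\quad\text{if }|\im u_k|\le\delta\text{ for all }k.
\]
On the real line $\int|\phi_\gamma|$ is unbounded as $\arg\gamma\to\pm\pi/2$, so we move the contour. Write $1/\gamma=e^{\ii\alpha}/|\gamma|$, where by symmetry $0\le\alpha<\pi/2$. Shift each $u_k$ to the curve
\[
u=x+\ii y,\qquad y=-\tfrac12\operatorname{sgn}(x)\min(|x|,\delta),\qquad x\in\Real .
\]
The shift is justified by the Gaussian decay of $\phi_\gamma$ in horizontal strips. On this curve
\[
\re(e^{\ii\alpha}u^2)=(x^2-y^2)\cos\alpha-2xy\sin\alpha\ge\tfrac34|x|\min(|x|,\delta),
\]
because $\cos\alpha+\sin\alpha\ge1$. Consequently
\[
\int|\phi_\gamma(u)|e^{b|x|}\,|du|\le C|\gamma|^{-1/2}\int_\Real\exp\Big(b|x|-\frac{3|x|\min(|x|,\delta)}{8|\gamma|}\Big)dx\le C
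\]
for all sufficiently small $|\gamma|$, uniformly in $\alpha$. This proves (c).

Finally, by (c) the operator $\Pi_\gamma$ has a norm limit as $\gamma\downarrow0$. It equals $\Pi_0$, since $\Pi_\gamma F(\eta)\to F(\Lambda^{*q}\eta)$ pointwise. Proposition \ref{crit} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm3}}\label{secdiv}
We propagate a single example by potential theory, as is done for normal forms in \cite{PM}. Let $\Theta$ be the convex set of parameters $w=(\Lambda,h,a)$ with $\lambda_{ij}>0$ and $h,a\in\Real^d$. It has full measure.

Let $w_0\in\Theta$ be given by $\Lambda=\one\mu^*$ and $a=h\in\{\pm1\}^d$, where $\mu$ is positive and $\mu(h)=0$. Then $X$ is i.i.d., and
\[
\mathcal E^\sigma=Q_\gamma\big(1-\eta(h)^2\big)(\mu)=e^{-\gamma/2}\,\E\frac1{\cosh(\sqrt\gamma\,\xi_1)}.
\]
The classical expansion $1/\cosh u=\sum_n(-1)^ns_nu^{2n}$ has $s_n\ge(2/\pi)^{2n}$. Both factors on the right have alternating expansions in $\gamma$, so
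\[
|c_n(w_0)|\ge s_n(2n-1)!!\ge(2/\pi)^{2n}n! .
\]

The bound \eqref{Jk} uses only the contraction by $\Lambda^*$ of the vectors with zero sum. It persists, with uniform constants, for complex parameters near any point of $\Theta$, subject to $\Lambda\one=\one$. So the $c_n(w)$ are holomorphic there, and $|c_n|\le C^{n+1}n!$ locally uniformly.

Suppose that $(|c_n|/n!)^{1/n}\to0$ on a set of positive measure. In polar coordinates centred at $w_0$ we find a segment $\{w_0+t\tau:0\le t\le1\}\subset\Theta$ which meets this set in positive length. By Egorov's theorem the convergence is uniform for $t$ in a compact set $E\subset(0,1]$ of positive length. The functions
\[
u_n(t)=n^{-1}\log\big(|c_n(w_0+t\tau)|/n!\big)
\]
are subharmonic and uniformly bounded above in a convex complex neighbourhood $\Omega$ of $[0,1]$. They tend to $-\infty$ uniformly on $E$. The set $E$ has positive capacity, hence positive harmonic measure at $0$ in $\Omega\setminus E$. The two-constants theorem \cite[Ch.~4]{Ra} gives $u_n(0)\to-\infty$, contrary to the lower bound at $w_0$. \qed

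\section{Proofs in continuous time}\label{sec4}

\subsection{Proof of Theorem \ref{thm4}: expansion and divergence}
The generator of the Wonham filter is $\mathcal A+\gamma\D$, where $\mathcal AF=\nabla F\cdot\Lambda^*\eta$. For a polynomial $F$ we have $\mathcal A\R F=F(\mu)-F$. Stationarity gives $\M_\gamma(F)=F(\mu)+\gamma\M_\gamma(\D\R F)$, and by iteration
\begin{equation}\label{iter}
\M_\gamma(F)=\sum_{n<N}c_n(F)\gamma^n+\gamma^N\M_\gamma\big((\D\R)^NF\big).
\end{equation}
Choose a norm on the vectors with zero sum such that $\|e^{t\Lambda^*}x\|\le e^{-\kappa t}\|x\|$ for some $\kappa>0$, and $\|\eta-\mu\|\le1$ on $\simplex$. Define $[G]_r$ as before. If $G$ has degree at most $k$, then $[G]_{1+1/k}\le e[G]_1$ by the maximum principle on complex lines through $\mu$. Cauchy's estimate now gives
\[
[\D\R G]_1\le C[G]_1\int_0^\infty\frac{e^{-2\kappa t}\,dt}{(1-e^{-\kappa t}+1/k)^2}\le Ck[G]_1 .
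\]
Since $\D\R$ raises the degree by at most two, $[(\D\R)^NF]_1\le C^{N+1}N!$. With \eqref{iter} this proves Theorem \ref{thm1} for polynomials, and smooth functions are treated as before.

This bound also persists for nearby complex parameters. So the argument of Section \ref{secdiv} applies once an example is given. Take $\Lambda=\one\mu^*-I$, with $\mu$ and $a=h$ as in that section, and put $y=-\eta(h)^2$. Then $\mathcal E^\sigma=\M_\gamma(1+y)$, $\D\R1=0$, and
\[
-\D\R\,y^k=\big(k-\tfrac12\big)\big(y^{k-1}+2y^k+y^{k+1}\big),\qquad k\ge1.
\]
Thus $(-1)^nc_n$ is a sum of positive weights over paths of $n$ steps from $k=1$ to $k=0$. For $n=2m+1$ keep only the path which makes $m$ steps up and then $m+1$ steps down. This gives $|c_n|\ge2^{-n}m!\,(m+1)!\ge4^{-n}n!$, as required. \qed

\subsection{Proof of Theorem \ref{thm4}: summation}
We verify the conditions of Proposition \ref{crit} for the time one transition operator. The contour shift used above costs a constant factor for each observation, which cannot be afforded as the time step tends to zero. We replace it by an energy estimate in a Hilbert space.

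We may assume $\theta\le\pi/3$. All angles $\vartheta$ below lie in $[\theta/2,3\theta/2]$. Let $\Hs_\vartheta$ be the Hilbert space of holomorphic functions on $\T_\vartheta$ which are square integrable with respect to Lebesgue measure, with norm $\|\cdot\|_\vartheta$. We take $\mathscr X=\Hs_\theta$.

\emph{Step 1: linear substitutions.} For a complex matrix $A$ put $T_AF(p)=F(e^Ap)$. We claim that
\begin{equation}\label{TA}
e^AK_\vartheta\subset K_{\vartheta'}\quad\Longrightarrow\quad\|T_AF\|_\vartheta\le e^{C\|A\|}\|F\|_{\vartheta'},
\end{equation}
where $\|A\|$ is the $\ell_1$ operator norm and $C$ depends only on $d$. The map $\eta\mapsto e^A\eta/\one^*e^A\eta$ is injective, with complex Jacobian $\det e^A/(\one^*e^A\eta)^d$. A change of variables gives
\[
\|T_AF\|_\vartheta\le|\det e^A|^{-1}\sup_{\eta\in\T_\vartheta}|\one^*e^A\eta|^{d+1}\,\|F\|_{\vartheta'}.
\]
Here $|\det e^A|\ge e^{-d\|A\|}$ and $|\one^*e^A\eta|\le1+\sqrt2(e^{\|A\|}-1)\le e^{\sqrt2\|A\|}$, which proves \eqref{TA}.

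The matrix $e^{uH-sH^2/2}$ increases angles by at most $2b|\im u|+b^2|\im s|/2$. Apply Cauchy's formula in \eqref{Dhom} on circles of radius proportional to $\delta$, and use \eqref{TA}. This gives
\begin{equation}\label{Dest}
\|\D F\|_\vartheta\le C\delta^{-2}\|F\|_{\vartheta+\delta}.
\end{equation}

\emph{Step 2: the signal dynamics gains angle.} Let $\lambda=\min_{i\ne j}\lambda_{ij}>0$ and $c=\min\big(\theta/2,\,2\lambda\sin(\theta/2)\big)$. For $p(t)=e^{t\Lambda^*}p$ with $p\in K_\vartheta$, the arguments $\varphi_j=\arg p_j(t)$ satisfy
\[
\dot\varphi_j=\sum_{i\ne j}\lambda_{ij}\frac{|p_i|}{|p_j|}\sin(\varphi_i-\varphi_j).
\]
Let $\varphi_k$ be the largest of them, $\varphi_l$ the smallest, and $w=\varphi_k-\varphi_l$. Then for almost all $t$
\[
\dot w\le-\lambda\Big(\frac{|p_l|}{|p_k|}+\frac{|p_k|}{|p_l|}\Big)\sin w\le-2\lambda\sin w .
\]
So $w$ decreases, and does so at rate at least $c$ while $w\ge\theta/2$. Hence, if $\vartheta-ct\ge\theta/2$, the operator $S_t=T_{t\Lambda^*}$ satisfies
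\begin{equation}\label{Sest}
e^{t\Lambda^*}K_\vartheta\subset K_{\vartheta-ct},\qquad\|S_tF\|_\vartheta\le e^{Ct}\|F\|_{\vartheta-ct}.
\end{equation}

\emph{Step 3: observations with complex variance.} For real $u$ the operators $T_{uH}$ form a group on $\Hs_\vartheta$, with $\|T_{uH}\|\le e^{\beta|u|}$ for a constant $\beta$ by \eqref{TA}. The group is pointwise continuous and locally bounded, hence weakly and therefore strongly continuous. Let $V$ be its generator. On the domain of $V$ consider the Hermitian form
\[
\mathfrak q(f,g)=\langle Vf,g\rangle+\langle f,Vg\rangle .
\]
Differentiating $\|T_{uH}f\|^2$ at $u=0$ gives $|\mathfrak q(f,f)|\le2\beta\|f\|^2$. By polarization, $|\mathfrak q(f,g)|\le2\beta\|f\|\|g\|$.

For $\re\gamma>0$ put $W_\gamma=\int_\Real\phi_\gamma(u)T_{uH}\,du$ and $f_t=W_{t\gamma}f$. For $t>0$ the function $f_t$ is in the domain of $V^2$ and $\dot f_t=\frac\gamma2V^2f_t$. Also $f_t\to f$ as $t\downarrow0$. Since $\langle V^2f_t,f_t\rangle=\mathfrak q(Vf_t,f_t)-\|Vf_t\|^2$,
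\[
\frac d{dt}\|f_t\|^2\le2\beta|\gamma|\,\|Vf_t\|\|f_t\|-\re\gamma\,\|Vf_t\|^2\le\frac{\beta^2|\gamma|^2}{\re\gamma}\|f_t\|^2 .
\]
Thus $\|W_\gamma\|\le\exp(\beta^2|\gamma|^2/2\re\gamma)$. Now $Q_\gamma=T_{-\gamma H^2/2}W_\gamma$ and $|\gamma|\le|\gamma|^2/\re\gamma$, so by \eqref{TA}
\begin{equation}\label{Qest}
\|Q_\gamma F\|_\vartheta\le\exp\big(C|\gamma|^2/\re\gamma\big)\,\|F\|_{\vartheta+b^2|\im\gamma|/2}.
\end{equation}
The exponent is proportional to the time step. It is also bounded on $\Delta_R$, because $|\gamma|^2/\re\gamma=1/\re(1/\gamma)$. These are the two properties we need.

\emph{Step 4: sampled filters.} On the half-strip $\mathcal U=\{\re\gamma>0,\ b^2|\im\gamma|<c\}$ consider the holomorphic family
\[
\Pi_{n,\gamma}=\big(S_{1/n}Q_{\gamma/n}\big)^n .
\]
Since $\partial_\gamma Q_\gamma=Q_\gamma\D$, Leibniz's rule represents $\partial_\gamma^N\Pi_{n,\gamma}$ as the average of $n^N$ products. Each is obtained by inserting $N$ factors $\D$ into the product above.

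Estimate such a product from left to right, starting from the norm $\|\cdot\|_\theta$. By \eqref{Sest}, each $S_{1/n}$ lowers the required angle by $c/n$. By \eqref{Qest}, each $Q_{\gamma/n}$ raises it by at most $c/2n$. For each $\D$ use \eqref{Dest} with $\delta=c/2N$. The angle stays in $[\theta-c,\theta+c/2]$, and ends at a value not exceeding $\theta$. Since $N^{2N}\le e^{2N}(N!)^2$, we obtain
\begin{equation}\label{key}
\|\partial_\gamma^N\Pi_{n,\gamma}\|_{\Hs_\theta\to\Hs_\theta}\le C^{N+1}(N!)^2\exp\big(C|\gamma|^2/\re\gamma\big),\qquad\gamma\in\mathcal U,
\end{equation}
with $C$ independent of $n$ and $N$.

\emph{Step 5: passage to the limit.} Let $\gamma\ge0$, and let $U$ be a Brownian motion with variance $\gamma$ per unit time, independent of $X$. Define the random matrix
\begin{gather*}
M_{ji}=\E\big(\mathbf 1_{\{X_1=a_j\}}e^{Z}\,\big|\,X_0=a_i,\ U\big),\\
Z=\int_0^1h(X_t)\,dU_t-\frac\gamma2\int_0^1h(X_t)^2\,dt .
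\end{gather*}
Define $M_n$ and $Z_n$ in the same way, with $X_t$ replaced by $X_{\lceil nt\rceil/n}$ in the integrals. Then $\Pi_{n,\gamma}F(\eta)=\E F(M_n\eta)$. By the Kallianpur--Striebel formula, $\Pi_\gamma F(\eta)=\E F(M\eta)$ is the time one transition operator of the Wonham filter, and $\E M=e^{\Lambda^*}$.

Given $X$, the variables $Z_n$ and $Z$ are Gaussian with bounded means and variances, and $Z_n\to Z$ in probability. Hence $M_n\to M$ in $L^1$. By Jensen's inequality, every positive or negative moment of the entries of $M_n$ and $M$ is bounded, uniformly in $n$ and locally uniformly in $\gamma\ge0$. Positive diagonal matrices preserve angles, so \eqref{Sest} gives $M_nK_\theta\subset K_{\theta-c}$. Therefore $MK_\theta\subset K_{\theta-c/2}$ almost surely.

A point $\eta\in\T_{\theta-c/2}$ is the centre of a ball in $\T_\theta$ with radius proportional to $\min_i|\eta_i|$. The mean value inequality and homogeneity give
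\[
|F(p)|\le C\|F\|_\theta\,|p|^d\big(\min_i|p_i|\big)^{1-d},\qquad p\in K_{\theta-c/2}.
\]
For $\eta\in\T_\theta$, inequality \eqref{sector} gives $|(M_n\eta)_j|\ge2^{-1/2}\min_i(M_n)_{ji}$. The moment bounds then show that $F(M_n\eta)$ is bounded in $L^2$ by a multiple of $\|F\|_\theta$, uniformly in $n$ and $\eta$. The same holds for $F(M\eta)$. We draw three conclusions.

First, $\Pi_\gamma$ maps $\Hs_\theta$ boundedly into $H^\infty$, and each $F\in\Hs_\theta$ is $\M_\gamma$-integrable with $\M_\gamma(\Pi_\gamma F)=\M_\gamma(F)$. By Lemma \ref{cone}, the matrix $M$ satisfies \eqref{cross} with a deterministic $\eps$. Lemma \ref{gap}, applied to $\Pi_\gamma F$, gives condition (a) on $\Hs_\theta$.

Second, $\Pi_{n,\gamma}F(\eta)\to\Pi_\gamma F(\eta)$ for real $\gamma>0$. By \eqref{key} and Vitali's theorem, the convergence extends to $\mathcal U$, together with all derivatives in $\gamma$. By Fatou's lemma the limit satisfies \eqref{key}, and so it is a holomorphic family of operators on $\Hs_\theta$. For large $R$ we have $\Delta_R\subset\mathcal U$, and $|\gamma|^2/\re\gamma<1/R$ on $\Delta_R$. This gives (c) and the extension in (b).

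Third, $M\to e^{\Lambda^*}$ in probability as $\gamma\downarrow0$, so $\Pi_\gamma F(\eta)\to\Pi_0F(\eta)$. By (c) the convergence holds in operator norm.

All conditions of Proposition \ref{crit} are met, and the theorem follows. \qed

\end{document}
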